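\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{mthm}{Main result}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{remark}{Remark}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\K}{\mathcal K}
\newcommand{\hK}{\hat{\mathcal K}}
\newcommand{\F}{\mathcal F}
\newcommand{\Cost}{\mathcal C}
\newcommand{\Tg}{\mathcal S}
\newcommand{\bL}{{\mathbf L}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title[The cost of low-dimensional control of the NLS]{The cost of controlling the cubic Schroedinger equation via a low-dimensional source term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The defocusing cubic Schroedinger equation on $\mathbb T^d$ is known to be approximately controllable in $H^s$, $s>d/2$, by a source term acting on finitely many modes. We study how large this source must be. If a target ball is reached by $n\ge1$ cubic interactions of the controlled modes, and its closure is not reached by fewer, then the least $\bL^1$-norm of a control acting in time $T$ is asymptotic to $cT^{-n/(2n+1)}$ as $T\to0$. If the differences of the controlled modes generate $\mathbb Z^d$, then two states in $H^{s+\sigma}$ can be joined with accuracy $\eps$, in a given time $T\le1$, at a cost $O(\eps^{-K/\sigma})$, where $K$ depends only on the number of modes. For $d\le3$ and zero initial state we prove that this exponent has the right order for every individual target. In that case the cost is subpolynomial in $1/\eps$ exactly when the target is $C^\infty$.
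\end{abstract}
\maketitle

\section{Introduction}

The method of Agrachev and Sarychev \cite{AS} shows that many nonlinear distributed systems can be controlled through a few Fourier modes. In \cite{Sar} Sarychev applied it to the defocusing cubic Schroedinger equation (NLS)
\begin{equation}\label{nls}
-i\partial_tu+\Delta u=|u|^2u+V(t,x),\qquad u|_{t=0}=u^0,
\end{equation}
on $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, with the source term
\begin{equation}\label{source}
V(t,x)=\sum_{k\in\hK}v_k(t)e_k(x),\qquad e_k(x)=e^{ik\cdot x}.
\end{equation}
Here $\hK\subset\mathbb Z^d$ is a nonempty finite set and the controls $v_k$ are complex-valued. He proved that $2^d$ modes give approximate controllability in $H^s$, $s>d/2$, and controllability in finite-dimensional projections, in any time $T>0$. He also proved that no finite set of modes gives exact controllability.

Thus the time and the error can both be made small, and one may ask at what price. The controls of \cite{Sar} come from nested limits, one for each new mode, which give no bound on their size. The negative result rests on the Baire theorem and gives no rate either. We address two problems:
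\begin{enumerate}
\item how the least norm of a control grows when the target is fixed and the time tends to zero;
\item how it grows when the time is fixed and the admissible error tends to zero.
\end{enumerate}

The definitions and the statements are in the next Section. The first main result gives the exact exponent in problem (1). The second is an upper bound in problem (2), polynomial in the inverse of the error, which holds in every dimension for data with some extra regularity. The third shows that, for $d\le3$ and $u^0=0$, the exponent in this bound can be improved at most by a constant factor.

\section{Cost of control; problem setting and main results}

\subsection{Definitions}

\subsubsection{Cost}
Throughout, $s>d/2$, the measure on $\mathbb T^d$ is normalized, $\|\cdot\|_s$ is the norm of $H^s=H^s(\mathbb T^d)$, and $B_\eps(u^1)$ is the open ball in $H^s$ with center $u^1$ and radius $\eps$. A control \eqref{source} \emph{steers} $u^0$ to a set $\Tg\subset H^s$ in time $T$ if \eqref{nls} has a mild solution $u\in C([0,T],H^s)$ with $u(T)\in\Tg$. For $1\le p\le\infty$ the \emph{cost} is
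$$\Cost_p(T;u^0,\Tg)=\inf\{\|V\|_{\bL^p([0,T],L^2)}\ |\ V\text{ steers $u^0$ to $\Tg$ in time }T\},$$
with $\inf\emptyset=\infty$. We do not assume global well-posedness: existence of the solution is part of each upper bound.

\subsubsection{Generations of modes}
For $n\ge0$ put
$$\K_n=\{k_0-k_1+k_2-\dots+k_{2n}\,|\ k_j\in\hK\},\qquad \F_n=\mathrm{Span}_{\mathbb C}\{e_k\,|\ k\in\K_n\},$$
and let $\F_{-1}=\{0\}$. The sets $\K_n$ increase with $n$. They consist of the modes produced by $n$ cubic interactions. We call $\hK$ \emph{generating} if their union is $\mathbb Z^d$, that is, if $\hK-\hK$ generates the group $\mathbb Z^d$. For the set $\{0,1\}^d$ of \cite{Sar} one has $\K_n=\{-n,\dots,n+1\}^d$. The origin and the $d$ basis vectors also form a generating set.

\subsection{Main results}

\begin{mthm}[cost of fast controls]\label{M1}
Let $d\ge1$, $u^0\in H^s$, $\Tg\subset H^s$, $1\le p\le\infty$, $n\ge1$ and
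$$\gamma=\frac n{2n+1}+1-\frac1p .$$

i) If $\dist(\Tg,u^0+\F_{n-1})>0$, then $\liminf_{T\to0}T^\gamma\Cost_p(T;u^0,\Tg)>0$.

ii) Let $\Tg=\{u\in\mathcal O\,|\ \Pi^{\mathcal L}u=\hat q\}$, where $\mathcal O\subset H^s$ is open and $\Pi^{\mathcal L}$ is the orthogonal projection onto a finite-dimensional subspace $\mathcal L$, possibly zero, with $\Pi^{\mathcal L}\F_n=\mathcal L$. If $\Tg$ meets $u^0+\F_n$, then $\limsup_{T\to0}T^\gamma\Cost_p(T;u^0,\Tg)<\infty$.

iii) If $\Tg$ is an open ball which meets $u^0+\F_n$ and lies at a positive distance from $u^0+\F_{n-1}$, then $\lim_{T\to0}T^\gamma\Cost_p(T;u^0,\Tg)$ exists and is positive and finite. $\Box$
\end{mthm}

\begin{remark}
By i) and ii), changing the coefficient of a mode $k\in\K_n\setminus\K_{n-1}$ by a given nonzero amount has a cost of exact order $T^{-\gamma}$. In $\bL^1$ the successive generations cost $T^{-1/3},T^{-2/5},T^{-3/7},\dots$ If $\hK$ is generating, every nonempty open target therefore has $\bL^1$-cost $o(T^{-1/2})$, and no exponent below $1/2$ serves all of them. Moreover iii) then applies, with a suitable $n$, to every ball $B_\eps(u^1)$ with $\eps<\dist(u^1-u^0,\F_0)$, unless $\eps$ is one of the numbers $\dist(u^1-u^0,\F_j)$. $\Box$
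\end{remark}

\begin{mthm}[polynomial cost of accuracy]\label{M2}
Let $d\ge1$, let $\hK$ be a generating set with $\nu+1$ elements, and put $K=156\nu$. For all $\sigma,\eta,A>0$ there is $C>0$ such that
$$\Cost_p(T;u^0,B_\eps(u^1))\le C\,T^{\frac1p-\frac32-\eta}\,\eps^{-K/\sigma}$$
whenever $\|u^0\|_{s+\sigma},\|u^1\|_{s+\sigma}\le A$, $\ T,\eps\in(0,1]$ and $1\le p\le\infty$. $\Box$
\end{mthm}

Since $\gamma\to\frac32-\frac1p$ as $n\to\infty$, Main result~\ref{M1} shows that this bound is false for every $\eta<0$. The next result concerns the power of $\eps$.

\begin{mthm}[cost and regularity of the target]\label{M3}
Let $d\le3$, let $\hK$ and $K$ be as in Main result~\ref{M2}, and fix $T\in(0,1]$ and $1\le p\le\infty$. For $u^1\in H^s$ put $\sigma_*=\sup\{\sigma\,|\ u^1\in H^{s+\sigma}\}\in[0,\infty]$. Then
$$\frac1{25\,\sigma_*}\le\limsup_{\eps\to0}\frac{\log^+\Cost_p(T;0,B_\eps(u^1))}{\log(1/\eps)}\le\frac K{\sigma_*}.$$
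In particular this cost is polynomially bounded in $1/\eps$ if and only if $\sigma_*>0$. It is $O(\eps^{-\alpha})$ for all $\alpha>0$ if and only if $u^1\in C^\infty$. $\Box$
\end{mthm}

The constants $25$ and $K$ are not optimized. We do not determine the exact exponent in $\eps$, and we prove no lower bound for it when $d\ge4$.

\section{Outline of the approach: scaling, oscillating reference trajectory, modified energy. Earlier work}

A control of $\bL^1$-norm $R$, acting during a time $T\ll R^{-2}$, feeds the $n$-th generation with an amplitude at most of order $R(R^2T)^n$. This explains the exponent in Main result~\ref{M1}. To attain it one has to cancel the contributions of all earlier generations, each of which is much larger than the target. We do so by following a control with its opposite. This use of parity and homogeneity goes back to the work of Brunovsk\'y \cite{Bru} and Sussmann \cite{Sus} on local controllability.

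That construction grows exponentially with $n$, so Main result~\ref{M2} needs another one. A large, rapidly rotating field $W$ in the controlled modes acts on the rest $z$ of the solution through the term $2|W|^2z$. The resonant part of this term appears in \cite{Sar} as an obstruction. Here we let two modes rotate at the same frequency, so that the term becomes a nonconstant potential, and we use it to multiply a small source by rapidly varying phases. Polynomially many such phases suffice to build all frequencies up to $N$. The companion term $W^2\bar z$ could amplify high frequencies by parametric resonance. We exclude this by rotating $W$ in the sense opposite to that of the free waves.

Linearizing along a trajectory that starts and ends at zero is Coron's return method \cite{Cor}. Nersesyan \cite{Ner} used it with finite-dimensional forces for the Navier--Stokes system. Multiplication by phases is a standard tool of bilinear control \cite{DN}, and our iteration over dyadic frequencies follows the pattern of Lebeau and Robbiano \cite{LR}. Main result~\ref{M3} uses a modified energy, in the spirit of \cite{PTV}, and a Strichartz estimate of Bourgain \cite{Bou}.

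The closest results known to us are the following.
\begin{itemize}
\item The qualitative theory of \cite{Sar} has been extended to compact manifolds by Buffe, Duca and Parada \cite{BDP}, using the scaling and saturation scheme of \cite{GHM}. Liu, Lu and Shi \cite{LLS} characterize saturation on $\mathbb T^3$ by the condition that $\hK$ be generating. Their paper and \cite{CXZ} apply controllability to mixing. We know of no earlier rate for the cost of \eqref{nls}--\eqref{source}, in $T$ or in $\eps$.
\item For finite-dimensional linear systems, Seidman \cite{Sei} and Seidman and Yong \cite{SY} proved that fast controls have $\bL^p$-cost of order $T^{-n-1+1/p}$, where $n$ is the number of steps in the Kalman condition. In Main result~\ref{M1} the number $n$ is replaced by the bounded quantity $n/(2n+1)$. For the linear Schroedinger equation controlled from a subdomain, the cost is exponential in $1/T$ \cite{Mil}.
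\item Shirikyan \cite{Shi} used Kolmogorov entropy to show that attainable sets of the Euler equation with a finite-dimensional force are small. Main result~\ref{M3} differs in that it bounds the cost of each individual target.
\end{itemize}

\section{Preliminaries on solutions and norms}\label{prel}

The space $H^s$ is an algebra, and for $b\ge0$ one has (see \cite{Tao})
\begin{equation}\label{tame}
\||u|^2u\|_b\le C_b\|u\|_{L^\infty}^2\|u\|_b .
\end{equation}
Hence for $V\in\bL^1$ mild solutions exist locally, are unique, depend continuously on $u^0$ and $V$, and persist while their norm is bounded. A solution with smooth $u^0$ remains smooth in $x$ as long as it exists in $H^s$.

The map $\mathcal Iu(x)=\overline{u(-x)}$ conjugates the Fourier coefficients and so preserves $\F_0$. If $u$ is a solution on $[0,T]$ with control $V$, then $\mathcal Iu(T-t)$ is a solution with control $\mathcal IV(T-t)$. We call this \emph{time reversal}.

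For $N\ge1$ and $\rho>d/2$ we use the norms $|z|_{\rho,N}=\|(1-N^{-2}\Delta)^{\rho/2}z\|_{L^2}$. They decrease in $N$, while $N^\rho|z|_{\rho,N}$ increases. The Cauchy--Schwarz and Young inequalities give
\begin{equation}\label{alg}
\sum_k|\hat z(k)|\le CN^{d/2}|z|_{\rho,N},\qquad |yz|_{\rho,N}\le CN^{d/2}|y|_{\rho,N}|z|_{\rho,N}.
\end{equation}
Multiplication by a fixed $e_k$ is bounded in these norms uniformly in $N$.

\section{Cost of fast controls: proofs (Main result 1)}

In this Section all remainders are measured in $H^s$.

\subsection{Reduction to an equation without dispersion}
For small $\mu>0$ and $w\in\bL^1([0,\ell],\F_0)$ let $E_w^\mu:U(0)\mapsto U(\ell)$ be the end-point map of
\begin{equation}\label{ode}
\partial_tU=i\mu|U|^2U+w(t).
\end{equation}
By the Gronwall inequality, on bounded sets of data and controls,
\begin{equation}\label{near}
E_w^\mu(X)-E_w^\mu(X')=X-X'+O(\mu\|X-X'\|_s).
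\end{equation}

\begin{lem}[expansion]\label{exp}
Let $n\ge0$ and $x=(x_0,\dots,x_n)$ with $x_l\in\F_l$. Then
$$E_w^\mu\Big(\sum_{l\le n}\mu^lx_l\Big)=\sum_{l\le n}\mu^lU_l+O(\mu^{n+1}),$$
uniformly for bounded $x$ and $\|w\|_{\bL^1}$, where $U_l\in\F_l$ depends continuously on $(x,w)$. For $x=0$ the coefficients $U_l=U_l(w)$ satisfy $\|U_l(w)\|_s\le C\|w\|_{\bL^1}^{2l+1}$. $\Box$
\end{lem}

\begin{proof}
Solve $\dot U_0=w$ and $\dot U_l=i\sum_{a+b+c=l-1}U_a\bar U_bU_c$, with $U_l(0)=x_l$. Since $\K_a-\K_b+\K_c=\K_{a+b+c+1}$, induction gives $U_l(t)\in\F_l$, the continuity and the bound. The sum $\sum_{l\le n}\mu^lU_l(t)$ solves \eqref{ode} up to $O(\mu^{n+1})$, and the Gronwall inequality concludes the proof.
\end{proof}

Given $n\ge1$, we associate with $w$ the time and the control
\begin{equation}\label{scale}
T=\ell\mu^{2n+1},\qquad V(\mu^{2n+1}t)=-i\mu^{-3n-1}w(t).
\end{equation}
Note that $T^\gamma\|V\|_{\bL^p}=\ell^\gamma\|w\|_{\bL^p}$.

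\begin{lem}[transfer to the NLS]\label{transfer}
Fix $\ell$ and $u^0\in H^s$. Uniformly for bounded $\|w\|_{\bL^1}$, the solution of \eqref{nls} with the control \eqref{scale} exists on $[0,T]$ for small $\mu$, and
$u(T)=u^0+\mu^{-n}E_w^\mu(0)+o(1)$ as $\mu\to0$. $\Box$
\end{lem}

\begin{proof}
The solution $U$ of \eqref{ode} with $U(0)=0$ is bounded in $H^{s+2}$. As long as it is bounded, the difference $D(t)=\mu^nu(\mu^{2n+1}t)-U(t)$ satisfies
$$\partial_tD=-i\mu^{2n+1}\Delta D+O(\mu\|D\|_s)+O(\mu^{2n+1}),\qquad D(0)=\mu^nu^0 .$$
The Duhamel formula gives first $D=O(\mu^n)$ on $[0,\ell]$, and then $D(\ell)=\mu^ne^{-iT\Delta}u^0+O(\mu^{n+1})$.
\end{proof}

\subsection{Lower bound}
Take $\ell=1$. Every control on $[0,T]$ has the form \eqref{scale}. If $T^\gamma\|V\|_{\bL^p}\le1$, then $\|w\|_{\bL^1}\le1$, and the two Lemmas give
$$\dist(u(T),u^0+\F_{n-1})\le\|U_n(w)\|_s+o(1)\le C\big(T^\gamma\|V\|_{\bL^p}\big)^{2n+1}+o(1).$$
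This proves i).

\subsection{Cancellation of earlier generations; upper bound}

\begin{lem}[pure motion of order $n$]\label{pure}
For each $n\ge0$ and $\ell>0$ there is a continuous map $g\mapsto w_g$ from $\F_n$ to $\bL^\infty([0,\ell],\F_0)$, vanishing at $g=0$, such that
\begin{equation}\label{lead}
E_{w_g}^\mu(0)=\mu^ng+O(\mu^{n+1}).\quad\Box
\end{equation}
\end{lem}

\begin{proof}
Let $\mathcal G_n$ be the set of $g$ for which \eqref{lead} holds with some bounded control on some interval. By \eqref{near}, concatenating two such controls adds their leading terms. For $c\in\mathbb C$ we have $E^\mu_{cw}(0)=cE_w^{|c|^2\mu}(0)$, so $cw$ has the leading term $c|c|^{2n}g$. Thus $\mathcal G_n$ is a complex vector space. Replacing $w(t)$ by $bw(bt)$ replaces $\mu$ by $\mu/b$, so the length of the interval can be prescribed. If $\F_n\subset\mathcal G_n$, we obtain $w_g$ by concatenating multiples of the controls for a basis of $\F_n$. It remains to prove this inclusion, which is obvious for $n=0$.

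Fix $\beta\in C_c^\infty(0,1)$ with $\beta\ge0$ and $\int\beta^2=1$. For $a\in\F_0$ the control $w^0=\dot\beta a$ gives $E^\mu_{w^0}(0)=i\mu|a|^2a\int\beta^3+O(\mu^2)$. Hence $\mathcal G_1$ contains all the functions $|a|^2a$. By polarization it contains all $e_{k-k'+k''}$ with $k,k',k''\in\hK$. This settles $n=1$.

Let $n\ge2$. Define $w^{j+1}$ as $w^j$ followed by $-w^j$. The leading terms cancel at each step, so $E^\mu_{w^n}(0)=O(\mu^{n+1})$. On each of the $2^n$ unit intervals the corresponding trajectory is a translate of $\pm\beta a$, up to $O(\mu)$. Linearizing \eqref{ode} along it we get, for $X=O(\mu^{n-1})$,
\begin{equation}\label{loop}
E^\mu_{w^n}(X)=X+2^n\mu B_aX+O(\mu^{n+1}),\qquad B_aX=i(2|a|^2X+a^2\bar X).
\end{equation}

Take $g\in\mathcal G_{n-1}$ with its control $w$, and put $X=E_w^\mu(0)=\mu^{n-1}g+O(\mu^n)$. Then $E^\mu_{-w}(X)=\mu^ng'+O(\mu^{n+1})$ for some $g'\in\mathcal G_n$. By \eqref{near} and \eqref{loop},
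$$E^\mu_{-w}\big(E^\mu_{w^n}(X)\big)=\mu^n(g'+2^nB_ag)+O(\mu^{n+1}).$$
Hence $B_ag\in\mathcal G_n$, and so $4i|a|^2g=B_ag+B_{ia}g\in\mathcal G_n$. Polarization gives $e_{k-k'}g\in\mathcal G_n$ for $k,k'\in\hK$, which completes the induction.
\end{proof}

We now prove ii). Let $g\in\F_n$ with $u^0+g\in\Tg$, and let $\Lambda:\mathcal L\to\F_n$ be a linear right inverse of $\Pi^{\mathcal L}$. Choose a closed ball $\mathcal B\subset\mathcal L$ around $0$ with $u^0+g+\Lambda\mathcal B\subset\mathcal O$. For $b\in\mathcal B$ use the control $w_{g+\Lambda b}$ on $[0,1]$ in \eqref{scale}. By Lemma~\ref{transfer}, $u(T)\to u^0+g+\Lambda b$ uniformly on $\mathcal B$. So for small $T$ all these end-points lie in $\mathcal O$, and the continuous map $b\mapsto\Pi^{\mathcal L}u(T)-\hat q$ is uniformly close to the identity. By the Brouwer theorem it has a zero. Since $T^\gamma\|V\|_{\bL^p}$ is bounded, ii) follows.

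\subsection{Existence of the limit}
Under the assumptions of iii) the lower limit $c_*$ of $T^\gamma\Cost_p$ is positive and finite. We show that an almost optimal control for one small time can be corrected cheaply so as to work for all sufficiently small times.

Take $\mu_j\to0$ and $w_j$ on $[0,1]$, with $\|w_j\|_{\bL^p}\to c_*$, such that the controls \eqref{scale} steer $u^0$ to $\Tg$. By Lemmas~\ref{exp} and \ref{transfer} the vectors
$$g_j=\sum_{l\le n}\mu_j^{l-n}U_l(w_j)\in\F_n$$
are bounded, and $\dist(u^0+g_j,\Tg)\to0$. Since the open ball $\Tg$ meets $u^0+\F_n$, the distance from $u^0+g_j$ to $\Tg\cap(u^0+\F_n)$ also tends to zero. By the definition of $g_j$, the vector $U_l(w_j)-\mu_j^{n-l}g_j$ is within $O(\mu_j)$ of $\F_{l-1}$ for $0\le l\le n$.

Given $\delta>0$, we can therefore fix $w$ with $\|w\|_{\bL^p}\le c_*+\delta$, and $g\in\F_n$ with $u^0+g\in\Tg$, such that for each $l\le n$ the coefficient of $\mu^l$ in $E^\mu_w(0)-\mu^ng$ is within $\delta$ of some $y_l\in\F_{l-1}$. Writing $\mu^ly_l=\mu^{l-1}(\mu y_l)$, we get for small $\mu$
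$$E^\mu_w(0)=\mu^ng+\sum_{l\le n}\mu^lx_l+O(\mu^{n+1}),\qquad x_l=x_l(\mu)\in\F_l,\quad\|x_l\|_s\le2\delta .$$

Regard $x=(x_l)$ as a free parameter and fix $\theta>0$. Starting from $\mu^ng+\sum\mu^lx_l$, apply $n+1$ controls of Lemma~\ref{pure}, of orders $l=0,\dots,n$ and of duration $\theta$ each. The control of order $l$ is chosen to cancel the current coefficient of $\mu^l$ in $U-\mu^ng$. This is possible by \eqref{near}, because that coefficient lies in $\F_l$ by Lemma~\ref{exp}. The final state is $\mu^ng+O(\mu^{n+1})$, uniformly for bounded $x$.

The correcting control does not depend on $g$, is continuous in $x$, and vanishes at $x=0$. So its $\bL^\infty$-norm is at most some $\omega_\theta(\delta)$, which tends to zero with $\delta$. We append it to $w$, with $x=x(\mu)$, and apply Lemma~\ref{transfer}:
$$\limsup_{T\to0}T^\gamma\Cost_p(T;u^0,\Tg)\le(1+(n+1)\theta)^\gamma\big(c_*+\delta+\omega_\theta(\delta)\big).$$
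Letting $\delta\to0$ and then $\theta\to0$ proves iii). $\Box$

\section{Polynomial cost: proofs (Main result 2)}

Put $r=s+\sigma$ and $\kappa=1/(2r+2)$. In this Section and in the Appendix constants may depend on $\hK,s,r,\eta,A$, but not on $N$, $T$ or $\eps$.

\begin{proposition}[dyadic step]\label{step}
There are $N_0$ and $C$ with the following property. Let $N\ge N_0$, $T\in(0,1]$ and $|z^0|_{r,N}\le2A+2$. Then some control of duration at most $T/N$, with $\|V\|_{\bL^\infty}\le CT^{-3/2-\eta}N^K$, steers $z^0$ to a state $z^1$ such that
\begin{equation}\label{gain}
2^r|z^1|_{r,2N}\le(1+CN^{-\kappa})|z^0|_{r,N}+N^{-r-1}.
\end{equation}
Moreover, if $|\tilde z^1-z^1|_{s,N}\le1$, then the same control steers to $\tilde z^1$ a state $\tilde z^0$ with
\begin{equation}\label{back}
|\tilde z^0-z^0|_{s,N}\le(1+CN^{-\kappa})|\tilde z^1-z^1|_{s,N}.\quad\Box
\end{equation}
\end{proposition}

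\subsection{Derivation of Main result 2}
By the H\"older inequality it suffices to treat $p=\infty$. Let $N_j=2^jN_0$, where $N_0\ge4$ is enlarged so that $\prod_j(1+CN_j^{-\kappa})\le2$. Starting from $z_0=u^0$, apply the Proposition with $N=N_0,N_1,\dots$, and call the successive states $z_1,z_2,\dots$ By \eqref{gain} and induction,
$$N_j^r|z_j|_{r,N_j}\le2(N_0^rA+1),$$
so the hypothesis of the Proposition holds at each step. The total duration is at most $T/2$. Let $z_j'$ be the states obtained in the same way from $z_0'=\mathcal Iu^1$.

Stop both chains at a large index $I$. In the norm $N_I^s|\cdot|_{s,N_I}$ the states $z_I$ and $z_I'$ are $O(N_I^{-\sigma})$. By \eqref{alg} this is an algebra norm with a constant independent of $I$. Let $z_I$ evolve with zero control for the part of the time $T$ not used by the two chains. For large $I$ the solution exists, and the resulting state $y$ is still $O(N_I^{-\sigma})$ in this norm.

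Apply \eqref{back} along the second chain in reverse order, starting with $\mathcal Iy$ in place of $z_I'$, and recall that $N^s|\cdot|_{s,N}$ increases with $N$. We find a state $\tilde z$ with $\|\tilde z-\mathcal Iu^1\|_s\le C'N_I^{-\sigma}$ which the control of the second chain steers to $\mathcal Iy$. The time reversal of that control steers $y$ to $\mathcal I\tilde z$.

We have steered $u^0$, in time $T$, to within $C'N_I^{-\sigma}$ of $u^1$, with $\|V\|_{\bL^\infty}\le CT^{-3/2-\eta}N_I^K$. It remains to take $N_I$ comparable to a large multiple of $\eps^{-1/\sigma}$. $\Box$

\subsection{Reference trajectory}
The rest of the Section proves Proposition~\ref{step}. We fix
$$M=N^{1+\kappa},\quad L=N^{1+2\kappa},\quad P=N^{4\nu},\quad \tau=TP^{-22},\quad\omega=T^{-\eta}P^6 .$$
Then $(L/N)^r\le N$. Since $\nu\ge d$, each of $N^2$, $N^{d/2}$, $L^2$, $L^{2\nu}$ is at most $P$.

Write $\hK=\{k_0,\dots,k_\nu\}$ and $\iota(x)=(e_{k_l-k_0}(x))_{l=1}^\nu\in\mathbb C^\nu=\mathbb R^{2\nu}$. Let $\lambda_0=0,\lambda_1,\dots,\lambda_J=0$ be a nearest-neighbor walk in the cube $Q=\mathbb Z^{2\nu}\cap[-L,L]^{2\nu}$ which visits all its points, with $J\le CP$. For each $j<J$ there are $l$ and $\zeta\in\{\pm1,\pm i\}$ such that $(\lambda_{j+1}-\lambda_j)\cdot\iota=\re(\zeta e_{k_l-k_0})$. Fix a real $\beta\in C_c^\infty(\frac12,1)$ with $\int\beta^2=\frac14$, and set
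$$f(t)=\beta(t-j)(e_{k_0}+\zeta e_{k_l})\ \text{ on }[j,j+1],\qquad\phi(t)=2\int_0^t|f|^2dt'.$$
The function $\phi$ is a real trigonometric polynomial in $x$ of bounded degree. Its coefficients, apart from the constant one, are $O(L)$. By construction,
\begin{equation}\label{phase}
\phi(t)=j+\lambda_j\cdot\iota\ \text{ on }[j,j+\tfrac12],\qquad\phi(J)=J.
\end{equation}

\begin{lem}[approximate solution]\label{ref}
For each $m\ge1$ there is $W=e^{-i\omega t}F$, vanishing near $t=0$ and $t=J$, such that
$$-i\partial_tW+\tau\Delta W=|W|^2W+V_W+\mathcal R,\qquad V_W(t)\in\F_0 .$$
All these functions are trigonometric polynomials in $x$ of bounded degree, and
$$F-f=O(\omega^{-1}),\quad\partial_tF=O(1),\quad V_W=O(\omega),\quad\mathcal R=O(\omega^{-m}).\quad\Box$$
\end{lem}

This Lemma and the next two are proved in the Appendix. We fix $m$ with $m\eta\ge1/2$ and $6m\ge r+15$, so that
\begin{equation}\label{res}
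P^2\tau^{-1/2}\omega^{-m}\le N^{-r-2}.
\end{equation}
For $t\in[0,J]$ we look for the solution and the control in the form
\begin{equation}\label{ansatz}
u(\tau t)=\tau^{-1/2}W(t)+z(t),\qquad V(\tau t)=\tau^{-3/2}V_W(t)-i\tau^{-1}h(t),
\end{equation}
where $h(t)\in\mathbb Ce_{k_0}$. Then $u$ and $z$ agree at both ends, and \eqref{nls} becomes
\begin{gather}
(\partial_t+i\tau\Delta)z=i(2|W|^2z+W^2\bar z)+h+\mathcal N(z)-i\tau^{-1/2}\mathcal R,\label{zeq}\\
\mathcal N(z)=i\tau^{1/2}(2W|z|^2+\bar Wz^2)+i\tau|z|^2z.\nonumber
\end{gather}

\subsection{The linearized equation}
Put $\Delta_\phi=e^{-i\phi}\Delta e^{i\phi}$. Let $S_0(t,t')$ be the propagator of $\partial_ty=-i\tau\Delta_\phi y$. Then
$$S_1(t,t')=e^{i\phi(t)}S_0(t,t')e^{-i\phi(t')}$$
is the propagator of $(\partial_t+i\tau\Delta)z=2i|f|^2z$. Finally, let $S_2(t,t')$ be the real-linear propagator of $(\partial_t+i\tau\Delta)z=i(2|W|^2z+W^2\bar z)$.

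\begin{lem}[averaging at all frequencies]\label{prop}
Let $\rho\in\{s,r\}$, let $N$ be large, and let $t,t'\in[0,J]$ be in either order. In the operator norms for $|\cdot|_{\rho,N}$ and for $|\cdot|_{\rho,2N}$,
$$\|S_0\|\le1+C\tau P^2,\qquad\|S_1\|+\|S_2\|\le CP,\qquad\|S_2-S_1\|\le CP^{-3}.\quad\Box$$
\end{lem}

\begin{lem}[superposition of phases]\label{sup}
Let $\hat g(k)=0$ for $|k|>M$. For large $N$ there are numbers $c_\lambda$, $\lambda\in Q$, such that
$$|c_\lambda|\le CP|g|_{r,N},\qquad\Big|g-e_{k_0}\sum_{\lambda\in Q}c_\lambda e^{-i\lambda\cdot\iota}\Big|_{r,N}\le N^{-1}|g|_{r,N}.\quad\Box$$
\end{lem}

Put $a=|z^0|_{r,N}$, and apply Lemma~\ref{sup} to $g=-\sum_{|k|\le M}\hat z^0(k)e_k$. For each $\lambda\in Q$ choose one $j<J$ with $\lambda_j=\lambda$, and let $h=2e^{ij}c_\lambda e_{k_0}$ on $[j,j+\frac12]$. Elsewhere let $h=0$. Measuring remainders in $|\cdot|_{r,N}$, we get from \eqref{phase}
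$$\int_0^J|h|_{r,N}dt\le CP^2a,\qquad\int_0^Je^{-i\phi}h\,dt=g+O(a/N).$$

For $y=e^{-i\phi(t)}e_{k_0}$ we have $|\Delta_{\phi(t')}y|_{r,N}\le CL^2(L/N)^r\le CP^2$. Therefore
$$S_0(0,t)y-y=i\tau\int_0^tS_0(0,t')\Delta_{\phi(t')}y\,dt'=O(\tau P^3).$$
Also $S_1(J,t)=e^{iJ}S_0(J,0)S_0(0,t)e^{-i\phi(t)}$. By Lemma~\ref{prop}, the function
$$z_{\rm lin}(t)=S_2(t,0)z^0+\int_0^tS_2(t,t')h(t')dt'$$
thus satisfies
\begin{equation}\label{lin}
z_{\rm lin}(t)=O(P^3a),\qquad z_{\rm lin}(J)=e^{iJ}S_0(J,0)(z^0+g)+O(a/N).
\end{equation}

\subsection{Proof of Proposition~\ref{step}}
Let $\rho\in\{s,r\}$. By \eqref{alg}, on the ball $|z|_{\rho,N}\le P^4$ the map $\mathcal N$ has Lipschitz constant at most $C(\tau^{1/2}P^5+\tau P^{10})\le CP^{-6}$. The Duhamel operator of $S_2$, based at either end of $[0,J]$, has norm at most $CP^2$ on bounded functions of $t$. Its composition with $\mathcal N$ is therefore a contraction with constant $CP^{-4}$.

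Take $\rho=r$. By \eqref{res} and \eqref{lin}, for large $N$ the equation \eqref{zeq} with $z(0)=z^0$ has a solution on $[0,J]$, and
$$\sup_t|z-z_{\rm lin}|_{r,N}\le CP^{-1}a+CN^{-r-2}.$$
The function $z^0+g$ contains only the frequencies $|k|>M$ of $z^0$. Hence
$$2^r|z^0+g|_{r,2N}\le(1+3N^{-2\kappa})^{r/2}a.$$
These two estimates, \eqref{lin} and the bound for $S_0$ give \eqref{gain} for $z^1=z(J)$.

Next take $\rho=s$ and $\xi=\tilde z^1-z^1$. The difference $D$ between $z$ and the solution ending at $\tilde z^1$ must satisfy
$$D(t)=S_2(t,J)\xi+\int_J^tS_2(t,t')\big(\mathcal N(z+D)-\mathcal N(z)\big)dt'.$$
The same contraction gives a solution with $|D|_{s,N}\le CP|\xi|_{s,N}$. It follows that $|D(0)-e^{-iJ}S_0(0,J)\xi|_{s,N}\le CP^{-3}|\xi|_{s,N}$, which implies \eqref{back}.

Finally, the duration is $\tau J\le T/N$, and by \eqref{ansatz}
$$\|V\|_{\bL^\infty}\le C\tau^{-3/2}\omega=CT^{-3/2-\eta}P^{39}=CT^{-3/2-\eta}N^K.\quad\Box$$

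\section{Lower bound for the cost of accuracy: proof (Main result 3)}

The upper bound in Main result~\ref{M3} follows from Main result~\ref{M2}. The lower bound rests on the following estimate.

\begin{proposition}[regularity of attainable states]\label{reg}
Let $d\le3$, $T\le1$, $u^0=0$ and $\|V\|_{\bL^1}\le R$, where $R\ge1$. Then for each integer $m\ge4$ a solution $u\in C([0,T],H^s)$ satisfies $\sup_t\|u(t)\|_m\le C_mR^{25m}$, where $C_m$ depends only on $m$ and $\hK$. $\Box$
\end{proposition}

We first derive the lower bound. Suppose that the upper limit in Main result~\ref{M3} is less than $\alpha<\infty$. For small $\eps$ the ball $B_\eps(u^1)$ is then attained with $\|V\|_{\bL^1}\le\eps^{-\alpha}$. So the part $u^1_{>N}$ of $u^1$ with frequencies $|k|>N$ satisfies, for large $m$,
$$\|u^1_{>N}\|_s\le\eps+C_m\eps^{-25\alpha m}N^{s-m}.$$
Take $0<\sigma<1/(25\alpha)$ and $\eps=N^{-\sigma}$. If $m$ is large enough, the right-hand side is $O(N^{-\sigma})$. Hence $\sigma_*\ge\sigma$, and so $\alpha\ge1/(25\sigma_*)$, as required.

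\begin{proof}[Proof of Proposition~\ref{reg}]
The solution is smooth in $x$. Adding dummy variables, we may assume $d=3$. Write $|V|=\|V(t)\|_{L^2}$. The energy $\mathcal H=\int(|\nabla u|^2+\frac12|u|^4)$ satisfies $|\dot{\mathcal H}|\le C|V|(1+\mathcal H)^{3/4}$. Hence $\|u\|_1\le X:=CR^2$, and we may take $X\ge R$.

If $\sup_t\|u\|_m\le X$ there is nothing to prove. Otherwise define $\lambda>1$ by $\sup_t\|u\|_m=X\lambda^{m-1}$. By interpolation,
\begin{equation}\label{int}
\|u(t)\|_b\le X\lambda^{b-1},\qquad1\le b\le m.
\end{equation}

i) \emph{Space-time bounds.} Bourgain \cite{Bou} proved that, for every $\delta>0$,
$$\|e^{-it\Delta}\varphi\|_{L^4([0,1]\times\mathbb T^3)}\le C_\delta\|\varphi\|_{1/4+\delta}.$$
We take $\delta=1/100$. With the Duhamel formula and \eqref{tame} this gives, for an interval $I\subset[0,T]$ and $b\ge0$,
$$\|u\|_{L^4(I,W^{b,4})}\le C\big(\sup_t\|u\|_{b+1/4+\delta}+R\big)\big(1+|I|^{1/2}\|u\|^2_{L^4(I,L^\infty)}\big),$$
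where $W^{b,4}$ is the Bessel potential space. Put $Z=X\lambda^{2\delta}$ and use the embedding $W^{3/4+\delta,4}\subset L^\infty$. A continuity argument shows that $\|u\|_{L^4(I,L^\infty)}\le CZ$ if $|I|\le cZ^{-4}$, with $c$ small. We cover $[0,T]$ by $O(Z^4)$ such intervals. On each of them, for derivatives $\partial^b$ of order $b$,
\begin{align}
\|\partial^bu\|_{L^4(I,L^4)}&\le CX\lambda^{b-3/4+\delta},&&1\le b\le m-1,\label{s1}\\
\|\partial^bu\|_{L^4(I,L^\infty)}&\le CX\lambda^{b+2\delta},&&0\le b\le m-2.\label{s2}
\end{align}

ii) \emph{Modified energy.} Let $v=\partial_{x_j}^{m-1}u$ and $\mathcal Av=-\Delta v+2|u|^2v+u^2\bar v$. Then
$$\partial_tv=i(\mathcal Av+G+\partial_{x_j}^{m-1}V).$$
Here $G$ is a sum of cubic terms with $m-1$ derivatives in total and at most $m-2$ on each factor. By \eqref{tame}, $\|G\|_{L^2}\le C\|u\|_{L^\infty}^2\|u\|_{m-1}$. The operator $\mathcal A$ is symmetric for the product $(y,z)=\re\int y\bar z$. Therefore
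$$\frac d{dt}(\mathcal Av,v)=(\dot{\mathcal A}v,v)+2(\mathcal Av,iG+i\partial_{x_j}^{m-1}V).$$
We substitute \eqref{nls} for $\partial_tu$ in $\dot{\mathcal A}$, and write $(-\Delta v,iG)=(\nabla v,i\nabla G)$. Three kinds of terms arise.

The quartic terms are integrals of products of derivatives of $u,\bar u$ of orders $b_1,\dots,b_4$, with
$$b_1+\dots+b_4=2m,\quad m-1\le b_1\le m,\quad1\le b_2,b_3\le m-1,\quad b_4\le m-2 .$$
On each interval $I$ we use \eqref{int} for the first factor, \eqref{s1} for the next two and \eqref{s2} for the last. The H\"older inequality leaves a factor $|I|^{1/4}$. So these terms contribute to the integral over $[0,T]$ at most
$$CZ^3X^4\lambda^{2m-5/2+4\delta}=CX^7\lambda^{2m-12/5}.$$

The sextic terms are bounded by $C\|u\|^4_{L^\infty}\|u\|_{m-1}^2$. They contribute at most $CZ^8X^2\lambda^{2m-4}\le CX^{10}\lambda^{2m-3}$.

By the symmetry of $\mathcal A$, the terms containing $V$ are bounded by
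$$C|V|\big(\|u\|_{L^\infty}\|v\|_{L^2}^2+(1+\|u\|_{L^4}^2)\|v\|_{L^2}\big).$$
Since $\|u\|_{L^\infty}\le CX\lambda$, they contribute at most $CX^4\lambda^{2m-3}$.

iii) \emph{Conclusion.} By the Sobolev embedding and \eqref{int},
$$\big|(\mathcal Av,v)-\|\nabla v\|_{L^2}^2\big|\le C\|u\|_{L^6}^2\|v\|_{L^3}^2\le CX^4\lambda^{2m-3}.$$
Integrating from $t=0$ and summing over $j$, we obtain
$$X^2\lambda^{2m-2}\le CX^7\lambda^{2m-12/5}+CX^{10}\lambda^{2m-3}.$$
Hence $\lambda\le CX^{25/2}\le CR^{25}$, and $X\lambda^{m-1}\le C_mR^{25m}$.
\end{proof}

\section{Appendix: proofs of the technical lemmas}

\subsection{Proof of Lemma~\ref{ref}}
Let $\Pi$ be the orthogonal projection onto $\F_0$, and put $\mathcal M(F)=-i\partial_tF+\tau\Delta F-|F|^2F$. Define
$$F_0=f,\qquad F_{j+1}=f+\omega^{-1}(I-\Pi)\mathcal M(F_j).$$
Each time derivative of $f$ is bounded independently of $N$, and $\tau\le1\le\omega$. By induction, $F_j$ is a trigonometric polynomial of degree bounded in terms of $j$, it vanishes near $t=0$ and $t=J$, and $F_{j+1}-F_j=O(\omega^{-j-1})$ together with each time derivative. For $F=F_m$ we have
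$$-i\partial_tW+\tau\Delta W-|W|^2W=e^{-i\omega t}\big(\mathcal M(F_m)-\omega F_m\big).$$
Let $V_W$ be the projection of this function onto $\F_0$. What remains is $\mathcal R=\omega e^{-i\omega t}(F_{m+1}-F_m)=O(\omega^{-m})$. $\Box$

\subsection{Proof of Lemma~\ref{prop}}
The propagators $S_1$ and $S_2$, and hence $S_0$, exist in every Sobolev space, since the equations for $S_1,S_2$ are bounded perturbations of the free one. By density we may compute with smooth solutions. Let $\varpi(k)$ be the Fourier weight of the norm under consideration.

The operator $\Delta_\phi$ is symmetric in $L^2$. Its off-diagonal entries $(k,k')$ in the Fourier basis vanish unless $|k-k'|\le C$, and are $O(L|k|+L^2)$. For such pairs $|\varpi(k)/\varpi(k')-1|\le C/(N+|k|)$. So conjugation by $\varpi$ changes $\Delta_\phi$ by an operator of norm $O(L^2)$ in $L^2$. The energy estimate gives $\|S_0\|\le\exp(C\tau L^2J)\le1+C\tau P^2$.

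The derivatives of $e^{\pm i\phi}$ of order $j$ in $x$ are $O(L^j)$. By the Leibniz rule and interpolation, multiplication by $e^{\pm i\phi}$ has norm at most $C(L/N)^\rho\le CN$. Thus $\|S_1\|\le CN^2\le CP$.

To remove the term $W^2\bar z$, define the real-linear operator
$$B(t)z=e^{-2i\omega t}\sum_{k,l}\frac{\widehat{F^2}(k+l)}{2\omega+\tau|k|^2+\tau|l|^2}\,\overline{\hat z(l)}\,e_k .$$
Let $B'$ be defined in the same way with $\partial_t(F^2)$ in place of $F^2$. Owing to the sense of rotation of $W$, all the denominators are at least $2\omega$. Also $k+l$ runs over a bounded set. Hence $\|B\|+\|B'\|\le C/\omega$. With $\mathcal D=\partial_t+i\tau\Delta$, a direct computation gives
$$\mathcal D(Bz)=-iW^2\bar z+B'z+B\mathcal Dz .$$
If $\mathcal Dz=i(2|W|^2z+W^2\bar z)$, then $\tilde z=(I+B)z$ satisfies
$$\mathcal D\tilde z=2i|F|^2z+B'z+B\mathcal Dz=2i|f|^2\tilde z+B''(t)\tilde z,\qquad\|B''\|\le C/\omega .$$
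By the Duhamel formula for $S_1$ and the Gronwall inequality, the propagator $\tilde S$ of this equation satisfies $\|\tilde S\|\le CP\exp(CPJ/\omega)\le CP$ and $\|\tilde S-S_1\|\le CP^3/\omega\le CP^{-3}$. The Lemma follows, because $S_2(t,t')=(I+B(t))^{-1}\tilde S(t,t')(I+B(t'))$. $\Box$

\subsection{Proof of Lemma~\ref{sup}}
Since $\hK$ is generating, each $k$ with $|k|\le M$ can be written as $k=k_0+\sum_la_l(k_l-k_0)$ with integers $a_l=O(M)$. Fix $\chi\in C_c^\infty(\frac12,2)$ with $\chi(1)=1$, and put
$$G_k(y)=\prod_{l=1}^\nu\chi(|y_l|)\,(y_l/|y_l|)^{a_l},\qquad y\in\mathbb C^\nu .$$
Then $e_k=e_{k_0}\,G_k\circ\iota$. The function $G_k$ is supported in $(-\pi,\pi)^{2\nu}$, and its derivatives of order $j$ are $O(M^j)$.

Expand $\sum_k\hat g(k)G_k$ in a Fourier series $\sum_\lambda c_\lambda e^{-i\lambda\cdot y}$ on this cube. Then $g=e_{k_0}\sum_\lambda c_\lambda e^{-i\lambda\cdot\iota}$. By \eqref{alg}, for every $j$,
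$$|c_\lambda|\le C_jP\,|g|_{r,N}\min\{1,(M/|\lambda|)^j\}.$$
For $\lambda\ne0$ we have $|e_{k_0}e^{-i\lambda\cdot\iota}|_{r,N}\le C|\lambda|^r$. So for $j>r+2\nu$ the terms with $\lambda\notin Q$ contribute at most $C_jPL^{r+2\nu}N^{-\kappa j}|g|_{r,N}$. If $j$ is fixed large enough, this is at most $N^{-1}|g|_{r,N}$ for large $N$. $\Box$

\begin{thebibliography}{99}
\bibitem{AS} A. Agrachev, A. Sarychev, \emph{Navier--Stokes equations: controllability by means of low modes forcing}, J. Math. Fluid Mech. 7 (2005), 108--152.
\bibitem{Bou} J. Bourgain, \emph{Fourier transform restriction phenomena for certain lattice subsets and applications to nonlinear evolution equations. I}, Geom. Funct. Anal. 3 (1993), 107--156.
\bibitem{Bru} P. Brunovsk\'y, \emph{Local controllability of odd systems}, Banach Center Publ. 1 (1976), 39--45.
\bibitem{BDP} R. Buffe, A. Duca, H. Parada, \emph{Saturation on compact manifolds via Stone--Weierstrass type theorem, and forced nonlinear PDEs}, arXiv:2610.29914.
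\bibitem{CXZ} Y. Chen, S. Xiang, Z. Zhang, \emph{Exponential mixing for nonlinear Schr\"odinger equations perturbed by bounded degenerate noise}, arXiv:2604.05911.
\bibitem{Cor} J.-M. Coron, \emph{Control and Nonlinearity}, Amer. Math. Soc., 2007.
\bibitem{DN} A. Duca, V. Nersesyan, \emph{Bilinear control and growth of Sobolev norms for the nonlinear Schr\"odinger equation}, J. Eur. Math. Soc. 27 (2025); arXiv:2101.12103.
\bibitem{GHM} N. Glatt-Holtz, D. Herzog, J. Mattingly, \emph{Scaling and saturation in infinite-dimensional control problems with applications to stochastic partial differential equations}, Ann. PDE 4 (2018); arXiv:1706.01997.
\bibitem{LR} G. Lebeau, L. Robbiano, \emph{Contr\^ole exact de l'\'equation de la chaleur}, Comm. Partial Differential Equations 20 (1995), 335--356.
\bibitem{LLS} R. Liu, K. Lu, L. Shi, \emph{Polynomial mixing for the 3D damped cubic nonlinear Schr\"odinger equation with degenerate noise}, arXiv:2609.08645.
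\bibitem{Mil} L. Miller, \emph{How violent are fast controls for Schr\"odinger and plate vibrations?}, Arch. Ration. Mech. Anal. 172 (2004), 429--456.
\bibitem{Ner} V. Nersesyan, \emph{A proof of approximate controllability of the 3D Navier--Stokes system via a linear test}, SIAM J. Control Optim. 59 (2021), 2411--2427.
\bibitem{PTV} F. Planchon, N. Tzvetkov, N. Visciglia, \emph{On the growth of Sobolev norms for NLS on 2- and 3-dimensional manifolds}, Anal. PDE 10 (2017), 1123--1147.
\bibitem{Sar} A. Sarychev, \emph{Controllability of the cubic Schroedinger equation via a low-dimensional source term}, Math. Control Relat. Fields 2 (2012), 247--270; arXiv:1105.1728.
\bibitem{Sei} T. Seidman, \emph{How violent are fast controls?}, Math. Control Signals Systems 1 (1988), 89--95.
\bibitem{SY} T. Seidman, J. Yong, \emph{How violent are fast controls? II}, Math. Control Signals Systems 9 (1996), 327--340.
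\bibitem{Shi} A. Shirikyan, \emph{Euler equations are not exactly controllable by a finite-dimensional external force}, Physica D 237 (2008), 1317--1323.
\bibitem{Sus} H. Sussmann, \emph{A general theorem on local controllability}, SIAM J. Control Optim. 25 (1987), 158--194.
\bibitem{Tao} T. Tao, \emph{Nonlinear Dispersive Equations: Local and Global Analysis}, Amer. Math. Soc., 2006.
\end{thebibliography}

\end{document}
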